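# The Price of Double Robustness in Semi-Competing Risks Data When Only the Event Curves Are Fitted

Claude

*Autonomous unpublished manuscript*

**Running head:** A variance bound in semi-competing risks

## Abstract

Qin, Wang and Xu (2026) gave doubly robust estimators of three causal risks in the illness-death model. On the event time side, these estimators need only three conditional event curves, not the joint law of illness and death. We determine how far their variance can be lowered without losing this robustness.

We work near a marginally Markov law with an atomless covariate distribution and with densities bounded above and away from zero, and we impose no smoothness. Suppose that the curves are known to an accuracy strictly between $n^{-1/2}$ and $n^{-1/4}$ in order, and that the usual product rate condition holds. Suppose also that the joint law is known consistently, but that its product rate is of larger order than $n^{-1/2}$. Then $n$ times the minimax mean squared error over all estimators has an explicit limit. It is the variance of the augmented estimator that predicts a censored subject's future from the current state and ignores the time of onset. The same lower bound holds under a locally uniform form of model double robustness.

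For the risks of illness and of death without illness, the asymptotic variance of Qin, Wang and Xu equals this bound, although it can exceed the semiparametric efficiency bound by any factor. For the risk of death after illness, their variance can exceed our bound by any factor, and one extra term removes the excess. For that risk, our bound lies strictly above the semiparametric bound whenever the Markov property fails given the covariates on the time window of the risk. In that case, recording the censoring times of subjects who have died strictly lowers the minimax risk.

**Keywords:** AIPCW; illness-death model; local efficiency; minimax lower bound.

## 1 Introduction

In semi-competing risks data, death ends the observation of illness, while illness leaves death observable (Fine et al., 2001). The effect of a treatment is often summarized by three risks: illness, death without illness, and death after illness. Qin, Wang and Xu (2026), hereafter QWX, estimated these risks under confounding and covariate-dependent censoring. They used augmented inverse probability of censoring weighting (AIPCW) and a marginal Markov assumption.

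Their estimators are doubly robust (DR) in an economical way. One set of nuisance parameters consists of the propensity score and the censoring law. The other consists of three curves given treatment and covariates: two cause-specific hazards and overall survival. The dependence between the time of illness and the time of death is never fitted, and QWX deliberately avoid a conditional Markov assumption that would determine it. We ask for the smallest variance compatible with this form of robustness.

Classical theory for coarsened data yields estimators that are both DR and locally efficient (van der Laan and Robins, 2003; Tsiatis, 2006). For multi-state processes, the efficient augmentation predicts from the whole observed history (Maltzahn et al., 2026), so its robustness relies on more than the three curves. The closest work to ours is Mao (2026). For state occupation probabilities under independent censoring, he derived the best augmentation among those that use only the current state, and its excess variance over the efficient one. The influence function that attains our bound is the analogue of his with treatment and covariates. Fang et al. (2026) noted a similar excess for a DR estimator with recurrent events. These papers compare particular influence functions. Our question is whether any estimator can avoid the excess.

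Lower bounds that assume only the accuracy of nuisance estimates were formulated by Balakrishnan et al. (2023) and developed by Jin and Syrgkanis (2024) and Bonvini et al. (2024). Those results concern rates. We use their formulation, and the random sign mixtures of Robins and Ritov (1997) and Robins et al. (2009), to obtain an exact constant. Related ideas appear in Robins and Rotnitzky (2001), on the existence of DR estimating functions, and in Escanciano and Terschuur (2026), on the variance cost of second-order orthogonality.

We make three contributions. First, we find the exact minimax variance under the robustness of QWX, which can be arbitrarily larger than the semiparametric bound. Second, we show that two of their three estimators have this variance, and we add one term to the third so that it does too. Finally, we show that the censoring times of subjects who have died, which do not affect the semiparametric bound, can lower the minimax variance.

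Section 2 introduces the model and three augmentations. Section 3 states the bound, and Section 4 applies it to the three risks. Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 AIPCW with three event curves

### 2.1 Notations and assumptions

Follow-up ends at $\tau$, and later times are recorded as $\infty$. Let $T_1$ and $T_2$ be the times of illness and death, with $T_1=\infty$ if death comes first. The path $Y=(T_1,T_2)$ takes values in $\mathcal Y=\{(u,v):u<v\text{ or }u=\infty\}$. Let $\nu$ be Lebesgue measure on $(0,\tau)$ plus a unit mass at $\infty$, and let $\mu$ be $\nu\otimes\nu$ restricted to $\mathcal Y$. The state $X_r$ at time $r$ is 0 (healthy), 1 (ill) or 2 (dead). The three transitions are counted by

$$N_1(r)=1(T_1\le r),\quad N_2(r)=1(T_1=\infty,\,T_2\le r),\quad N_3(r)=1(T_1<T_2\le r).$$

Let $A\in\{0,1\}$ be the treatment, $Z$ a vector of covariates and $C$ the censoring time. We adopt the consistency, exchangeability and conditionally independent censoring assumptions of QWX. The law $P$ of $W=(Z,A,C,Y)$ then factors as

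$$P_Z(dz)\;g_a(c|z)\,\nu(dc)\;f_a(y|z)\,\mu(dy).$$

Here $g$ is the density of $(A,C)$ given $Z$, and $f_a$ is the density of the potential path under treatment $a$ given $Z$. We observe $n$ independent copies of $O$, which consists of $Z$, $A$, $C\wedge T_2$ and the path up to $C\wedge T_2$.

The *event curves* $\eta=(\eta_1,\eta_2,\eta_3)$ of a function $f$ on $\mathcal Y$ are

$$\eta_1(r)=\int f(r,v)\,\nu(dv),\qquad \eta_2(r)=f(\infty,r),\qquad \eta_3(r)=\int_0^r f(u,r)\,du,\qquad 0<r<\tau.$$

If $f$ is a density, then $\eta_k(r)\,dr$ is the mean of $dN_k(r)$, and $I(r)=\int_0^r(\eta_1-\eta_3)$ is the probability that $X_r=1$. The curves of $f_a(\cdot|z)$ are equivalent to the nuisance parameters $(\Lambda_1,\Lambda_2,S_2)$ of QWX. In their notation, $\eta_1=S\lambda_1$, $\eta_2=S\lambda_2$ and $\eta_2+\eta_3=-S_2'$.

Write $\bar f_a$, $\bar\eta_{ka}$ and $\bar I_a$ for averages over $P_Z$, and put $\bar\lambda_a=\bar\eta_{3a}/\bar I_a$. The Markov density with the same transition rates as $\bar f$ is

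$$\mathsf K\bar f(u,v)=\bar\eta_1(u)\,\bar\lambda(v)^{1(v<\infty)}\exp\Big(-\int_u^{v\wedge\tau}\bar\lambda\Big)\ \ (u<\infty),\qquad \mathsf K\bar f(\infty,v)=\bar f(\infty,v).$$

**Assumption A** (marginal Markov). $\bar f_a=\mathsf K\bar f_a$ for $a=0,1$.

Let $\mathcal M$ be the set of laws satisfying Assumption A. Our results are local to a reference law $P^o\in\mathcal M$.

**Assumption B.** The reference law satisfies:

1. (continuous covariate) $P_Z^o$ has no atoms.
2. (strict positivity) $f^o$ and $g^o$ are bounded above and away from zero.

Unmarked expectations refer to $P^o$. So do $\pi_a(Z)=P^o(A=a|Z)$ and the survival and hazard functions $S_c$ and $\lambda_c$ of $C$ given $(A,Z)$. We usually suppress the arguments $(A,Z)$.

Fix $0<t_1<t<\tau$. The three risks are

$$\mathrm{CIF}_j^a=\int_0^t\bar\eta_{ja}\quad(j=1,2),\qquad \mathrm{CIF}_3^a=1-\exp\Big(-\int_{t_1}^t\bar\lambda_a\Big).$$

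Our estimand is $\theta=\sigma_0\mathrm{CIF}_j^0+\sigma_1\mathrm{CIF}_j^1$, for a fixed $j$ and $(\sigma_0,\sigma_1)\ne0$. This covers treatment-specific risks and risk differences. We write $\theta^o=\theta(P^o)$.

### 2.2 Three choices of augmentation

With coefficients evaluated at $P^o$, define

$$D^a(r)=\begin{cases}\sigma_aN_j(r\wedge t),&j=1,2,\\[1ex]\displaystyle\sigma_a(1-\mathrm{CIF}_3^a)\int_{(t_1,t]\cap(0,r]}\frac{dN_3(v)-1(X_v=1)\bar\lambda_a(v)\,dv}{\bar I_a(v)},&j=3.\end{cases}$$

Up to a constant, $D^a=D^a(\tau)$ is the full data influence function of the plug-in estimator of $\sigma_a\mathrm{CIF}^a_j$. Put $D(r)=D^A(r)$, $D=D^A$ and $m_a(Z)=E(D|A=a,Z)$.

A *predictor* is a bounded function $h_r(Z,A,Y)$ with $E(h_r-D|A,Z)=0$ for every $r$. With $M(r)=1(C\le r)-\int_0^{r\wedge C}\lambda_c$, its AIPCW function is

$$\varphi[h]=\sum_a(m_a-Em_a)+\frac1{\pi_A}\Big\{D-m_A+\int_0^\tau\frac{h_r-D}{S_c(r)}\,dM(r)\Big\}.\tag{1}$$

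This has mean zero and variance

$$V[h]=\operatorname{var}(m_0+m_1)+E\Big[\frac1{\pi_A^2}\Big\{(D-m_A)^2+\int_0^\tau(D-h_r)^2\frac{\lambda_c(r)}{S_c(r)}\,dr\Big\}\Big].\tag{2}$$

Let $T^\dagger=T_1\wedge T_2$ for $j=1,2$, and $T^\dagger=T_2$ for $j=3$. We compare the predictors

$$\begin{aligned}
h_r^{Q}&=D(r)+E\{D-D(r)\mid A,Z,1(T^\dagger>r)\},\\
h_r^{\rm st}&=D(r)+E\{D-D(r)\mid A,Z,X_r\},\\
h_r^{\rm hist}&=E\{D\mid A,Z,(X_v)_{v\le r}\}.
\end{aligned}$$

Each makes (1) a function of $O$, and we attach the same superscripts to $\varphi$ and $V$. By (2),

$$V^{\rm hist}\le V^{\rm st}\le V^{Q}.$$

Linearizing the estimating equations of QWX at the true nuisance parameters gives $\varphi^Q$ (Section S1). We call $V^Q$ their asymptotic variance, and we do not revisit the regularity conditions for that linearization.

We measure the distance of $P$ from $P^o$ by

$$\alpha(P)=\|\eta-\eta^o\|_\infty\vee\Big\|\frac{dP_Z}{dP_Z^o}-1\Big\|_\infty,\qquad\beta(P)=\|g-g^o\|_\infty,\qquad\gamma(P)=\|f-f^o\|_\infty,$$

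where $\eta$ collects the curves given $(A,Z)$. A function of the path is *additive* if it equals $w_0+\sum_k\int w_k\,dN_k$. The coefficients must be uniformly bounded and may depend on $(r,A,Z)$. The functions $D$, $h^Q$ and $h^{\rm st}$ are additive, because $1(X_r=0)=1-N_1(r)-N_2(r)$ and $1(X_r=1)=N_1(r)-N_3(r)$.

**Lemma 1** (Bias). *Under Assumption B, for a fixed predictor $h$ and uniformly over $P$ with small $\alpha=\alpha(P)$,*

$$E_P\varphi[h]=\theta(P)-\theta^o+O(\alpha^2+\beta\gamma).$$

*If $h$ is additive, the remainder is $O(\alpha^2+\alpha\beta)$.*

In particular, $\varphi^Q$, $\varphi^{\rm st}$ and $\varphi^{\rm hist}$ are influence functions of $\theta$. The semiparametric efficiency bound $V^{\rm eff}$ of $\mathcal M$ at $P^o$ is therefore at most $V^{\rm hist}$.

## 3 The doubly robust variance bound

Like QWX, we distinguish rate DR from model DR. For rate DR, regard $P^o$ as a pilot fit from independent data, with accuracies $\alpha_n$, $\beta_n$ and $\gamma_n$. Define

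$$\mathcal P_n=\{P\in\mathcal M:\alpha(P)\le\alpha_n,\ \beta(P)\le\beta_n,\ \gamma(P)\le\gamma_n\},$$

$$\mathcal R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P_n}nE_P\{\hat\theta-\theta(P)\}^2.$$

The infimum is over all estimators, which may use $P^o$ and the three accuracies.

**Theorem 1** (Rate DR). *Let Assumption B hold, and let $\alpha_n,\beta_n,\gamma_n\to0$.*

*(a) If $\sqrt n\,\alpha_n\to\infty$ and $\sqrt n\,\beta_n\gamma_n\to\infty$, then $\liminf\mathcal R_n\ge V^{\rm st}$. This holds even if the propensity score is known.*

*(b) If $\sqrt n\,\alpha_n(\alpha_n+\beta_n)\to0$, then $\limsup\mathcal R_n\le V^{\rm st}$.*

*(c) If $\sqrt n\,(\alpha_n^2+\beta_n\gamma_n)\to0$, then $\limsup\mathcal R_n\le V^{\rm hist}$.*

Under the conditions of both (a) and (b), the minimax risk converges to $V^{\rm st}$. An example is $\alpha_n=\beta_n=n^{-1/3}$ and $\gamma_n=n^{-1/8}$. Part (a) grants the statistician a consistent estimate of the joint law, so it also applies when none is available. When $V^{\rm hist}<V^{\rm st}$, part (c) shows that the threshold $n^{-1/2}$ for $\beta_n\gamma_n$ is sharp.

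For model DR, call a sequence $P_n\in\mathcal M$ *admissible* if $\alpha(P_n)=O(n^{-1/2})$, $\beta(P_n)+\gamma(P_n)\to0$, and one nuisance set is exactly right. The last condition means that either $g_n=g^o$ for all $n$, or $\eta_n=\eta^o$ for all $n$.

**Theorem 2** (Model DR). *Let Assumption B hold. Suppose that $\sqrt n\{\hat\theta_n-\theta(P_n)\}$ converges in distribution to the same law $L$ under every admissible sequence. Then the variance of $L$ is at least $V^{\rm st}$, and this value is attained.*

The reason for both bounds is as follows. Re-pairing illness times with death times leaves the event curves unchanged. We re-pair them with a sign that varies erratically with $Z$, and we perturb the censoring law with the same sign. The sample cannot detect either perturbation alone. Their product survives averaging over the signs and looks like slightly informative censoring. An estimator must be insensitive to every such product, and this removes the time of onset from its augmentation.

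## 4 Estimation of the three risks

For $j=1,2$, the increment $D-D(r)$ vanishes once the subject has left the healthy state. Hence $h^Q=h^{\rm st}$, and we obtain the following.

**Corollary 1.** *Under Assumption B, for the risks of illness and of death without illness, $V^Q$ equals the lower bound of Theorems 1(a) and 2.*

Now let $j=3$. Write $S_2(r)=P^o(T_2>r|A,Z)$, and let $\rho(r)=P^o(X_r=1|T_2>r,A,Z)$ be the prevalence of illness among the living. The event curves determine $\rho$, which is $1-S/S_2$ in the notation of QWX. For a bounded function $b(r)=b(r,A,Z)$, define

$$R=\frac1{\pi_A}\int_0^\tau\frac{b(r)\{1(X_r=1)-\rho(r)\}}{S_c(r)}\,1(T_2>r)\,dM(r).\tag{3}$$

The best choice of $b$ is

$$b^o(r)=E\{D-D(r)\mid X_r=1,A,Z\}-E\{D-D(r)\mid X_r=0,A,Z\}.$$

**Proposition 1** (One additional term). *Let $j=3$, and let the data follow a law $P^o$ satisfying Assumption B.*

*(a) Compute (3) from bounded working versions of $(b,\rho,1/\pi,\lambda_c)$. The result has mean zero if either $\rho$ or $\lambda_c$ is correct.*

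*(b) Let $\hat\theta^Q$ be asymptotically linear with influence function $\varphi^Q$. Compute $\hat R_i$ by cross-fitting, with a fixed number of folds. Suppose that the estimates are uniformly bounded and $L^2$-consistent for $(b,\rho,1/\pi,\lambda_c)$, where $b$ is any bounded function, and that $\|\hat\rho-\rho\|_2\|\hat\lambda_c-\lambda_c\|_2=o_p(n^{-1/2})$. Then $\hat\theta^Q+n^{-1}\sum_i\hat R_i$ is asymptotically linear for $\theta^o$, with variance*

$$V^{\rm st}+E\Big\{\frac1{\pi_A^2}\int_0^\tau(b-b^o)^2S_2\,\rho(1-\rho)\frac{\lambda_c}{S_c}\,dr\Big\}.\tag{4}$$

Thus a consistent estimate of $b^o$, at any rate, attains the bound. A wrong one affects only the variance, and $b=0$ returns $V^Q$.

**Proposition 2** (Strict gaps). *Let $j=3$, let Assumption B hold, and let $\sigma_a\ne0$.*

*(a) Suppose that $\eta^o_{3a}(\cdot|z)$ is continuous at $t$ for every $z$, and that the post-illness death rate $\eta^o_{3a}(t|Z)/I_a^o(t|Z)$ is not almost surely constant. Then $V^{\rm st}<V^Q$.*

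*(b) We have $V^{\rm hist}<V^{\rm st}$ unless, for almost every $z$ and $r\in(t_1,t)$, the hazard $\lambda_3(r|u,a,z)$ of death given onset at $u$ is almost everywhere constant in $u<r$.*

Part (b) covers the situation that QWX were careful to allow, in which the Markov property holds marginally but fails conditionally. If it fails on $(t_1,t)$, no estimator that is DR in the sense of Theorem 2 is locally efficient.

Sometimes $C$ is known even for subjects who have died, for example when it is fixed by the date of enrollment. This leaves $V^{\rm eff}$ unchanged, because the law of $C$ given $O$ involves only $g$. It can nevertheless change the minimax risk.

**Corollary 2.** *Let Assumption B and the conditions of Theorem 1(a) and (b) hold, and suppose that $V^{\rm hist}<V^{\rm st}$. If $(O,C)$ is observed in place of $O$, then $\limsup\mathcal R_n<V^{\rm st}$.*

## 5 Examples

In both examples $\theta$ is a risk difference. The reference laws have $\pi_a=1/2$ and censoring independent of everything else.

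**Proposition 3.** *Let $j=3$, $0<q<1$ and $0\le w\le1$. There is a sequence of reference laws satisfying Assumption B along which $P^o(C=\infty)\to q$ and*

$$V^Q\to\frac{1+w}{q},\qquad V^{\rm st}\to1+w+2w\Big(\frac1q-1\Big),\qquad V^{\rm hist}\to1+w.$$

At $w=0$, the term (3) multiplies the variance of QWX by $q$ at no cost in robustness. At $w=1$, the same reduction is possible, but only by giving up their robustness. At $w=\sqrt q$, both $V^Q/V^{\rm st}$ and $V^{\rm st}/V^{\rm hist}$ diverge as $q\to0$.

**Proposition 4.** *Let $j=1$ or $2$. There is a sequence of reference laws satisfying Assumption B along which $V^{\rm eff}/V^Q\to0$.*

QWX state in their Section 4 that their estimators of the first two cumulative transition rates are locally efficient under the Markov assumption. Proposition 4 shows that this is false in general. The likelihood factors in the conditional transition rates, whereas Assumption A restricts the marginal law. Chen and Xie (2025) discuss gains from such overidentifying restrictions in other causal models. Corollary 1 restores the conclusion of QWX on different grounds: none of this gain is available to an estimator with their robustness.

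## 6 Discussion

For the robustness considered here, the benchmark is $V^{\rm st}$ rather than the semiparametric bound. Going below it requires further knowledge or further data, as in Theorem 1(c) and Corollary 2.

The results have limits. The least favorable laws are rough in $Z$, so the bounds need not hold with discrete covariates or under strong smoothness assumptions. The proof uses Assumption B2 to ensure that censoring and post-illness death can occur at all times. Theorem 2 requires local uniformity and says nothing about estimators that are valid only pointwise. We have not determined the minimax constant when $\sqrt n\,\beta_n\gamma_n$ has a finite positive limit.

## Supplementary Material

Assumption B is in force in Sections S1–S4.

### S1 Properties of the AIPCW functions

**Variance.** For a square integrable $\psi(W)$, put

$$H_r(\psi)=\psi(Z,A,r,Y)-E(\psi\mid C>r,Z,A,Y).$$

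For bounded $\chi_r(Z,A,Y)$, Fubini's theorem gives

$$E\Big(\psi\int_0^\tau\chi_r\,dM(r)\,\Big|\,Z,A,Y\Big)=\int_0^\tau\chi_rH_r(\psi)S_c(r)\lambda_c(r)\,dr.\tag{S1}$$

Taking $\psi=1$ shows that $\int\chi\,dM$ has conditional mean zero. Its part over $(r,\tau)$ vanishes on $\{C\le r\}$, so that part also has mean zero given $C>r$. Hence $H_r(\int\chi\,dM)=\chi_r$, and (S1) gives the conditional variance $\int\chi^2S_c\lambda_c$. The first two summands of (1), $\sum_a(m_a-Em_a)$ and $(D-m_A)/\pi_A$, are uncorrelated. This proves (2).

**Observability.** Each of the three predictors depends only on $(A,Z)$ and the path up to $r$, and equals $D$ after death. If $C<\infty$, then $\int_0^\tau dM/S_c=1$, so $D$ cancels from (1) and only the path up to $C$ is needed. If $T_2<C$, the integral in (1) stops at $T_2$ and does not involve $C$.

**The influence function of QWX.** Let $U$ be a full data martingale increment at time $v$. In the proof of their Lemma 1, QWX write its censoring-adjusted version as

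$$U-\int_0^{v\wedge T^\dagger}\{U-E(U\mid T^\dagger\ge r,A,Z)\}\,\frac{dM(r)}{S_c(r)}.$$

The delta method integrates these increments over $v$, with deterministic weights that turn the full data increments into $D$ minus a constant. The integrand at $r$ becomes

$$1(T^\dagger>r)\big[D-D(r)-E\{D-D(r)\mid T^\dagger>r,A,Z\}\big]=D-h_r^Q.$$

Their adjustment for treatment then gives $\varphi^Q$.

**Proof of Lemma 1.** Write $gf=g^of+(g-g^o)f^o+(g-g^o)(f-f^o)$, and integrate $\varphi=\varphi[h]$ against each term with $z$ fixed.

The martingale has mean zero under $g^o$, so the first term gives $\sum_a(\int D^af_a\,d\mu-Em_a)$. The integral $\int\varphi f_a^o\,d\mu$ does not depend on $(a,c)$, so the second term gives zero. Therefore

$$E_P\varphi=\sum_a\int D^a(\bar f_a-\bar f_a^o)\,d\mu+\sum_a\iiint\varphi\,(g_a-g_a^o)(f_a-f_a^o)\,d\mu\,d\nu\,dP_Z.\tag{S2}$$

The last sum is $O(\beta\gamma)$. An additive function integrates against $f-f^o$ to $\sum_k\int w_k(\eta_k-\eta_k^o)=O(\alpha)$. So the last sum is $O(\alpha\beta)$ when $h$ is additive.

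For $j=1,2$, the first sum equals $\theta(P)-\theta^o$. For $j=3$, the function $\bar I^o$ is bounded away from zero on $[t_1,t]$, so in each arm

$$\int_{t_1}^t(\bar\lambda-\bar\lambda^o)=\int_{t_1}^t\frac{\bar\eta_3-\bar\lambda^o\bar I}{\bar I}=\int_{t_1}^t\frac{\bar\eta_3-\bar\lambda^o\bar I}{\bar I^o}+O(\alpha^2).$$

Expanding the exponential shows that the first sum is $\theta(P)-\theta^o+O(\alpha^2)$. ∎

### S2 Least favorable laws

A *swap* is a bounded function $d$ on $\mathcal Y$ that vanishes on $\{u=\infty\}$ and has zero event curves. Adding a swap to a density changes neither its total mass nor its curves.

The first lemma repairs a perturbation so that it satisfies Assumption A. It uses the fact, familiar from Datta and Satten (2001), that $\mathsf K$ preserves occupation probabilities.

**Lemma S1.** *Let $s_0(Z)$ and $s_1(Z,A,Y)$ be bounded, with $Es_0=0$ and $E(s_1|A,Z)=0$. For small $|\epsilon|$ there are laws $P_\epsilon\in\mathcal M$ with $g=g^o$ and $dP_Z/dP_Z^o=p_\epsilon=1+\epsilon s_0$ such that, uniformly,*

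$$\frac{dP_\epsilon}{dP^o}=1+\epsilon s+O(\epsilon^2),\qquad s=s_0+s_1+\frac{d_A^*(Y)}{f_A^o(Y|Z)}.$$

*Here $d_0^*$ and $d_1^*$ are swaps that depend linearly on $(s_0,s_1)$. If $s_0=s_1=0$, then $P_\epsilon=P^o$.*

*Proof.* Fix an arm. Put $\tilde f_\epsilon=f^o(1+\epsilon s_1)$ and $\bar f_\epsilon=\int p_\epsilon\tilde f_\epsilon\,dP_Z^o$. Then

$$\bar f_\epsilon=\bar f^o\{1+\epsilon\kappa+O(\epsilon^2)\},$$

where $\kappa$ is bounded and linear in $(s_0,s_1)$. The functions $\bar\eta_1$, $\bar\eta_3$ and $\bar I$ are integrals of $\bar f_\epsilon$ against nonnegative kernels. They therefore have relative expansions of the same form, and so does $\bar\lambda$. The rate $\bar\lambda^o$ is bounded, because $\bar\eta_3^o(r)\le r\sup f^o$ and $\bar I^o(r)\ge r\inf f^o$. Since $\mathsf K\bar f^o=\bar f^o$, we obtain

$$\mathsf K\bar f_\epsilon-\bar f_\epsilon=\epsilon d^*+O(\epsilon^2),$$

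with $d^*$ bounded and linear in $(s_0,s_1)$.

Solving $\bar I'=\bar\eta_1-\bar\lambda\bar I$ with $\bar I(0)=0$ gives $\bar I(r)=\int_0^r\bar\eta_1(u)\exp(-\int_u^r\bar\lambda)\,du$. Thus $\mathsf K\bar f_\epsilon$ has the same curves as $\bar f_\epsilon$. Their difference is a swap, and so is $d^*$.

Take $f_\epsilon=\tilde f_\epsilon+\mathsf K\bar f_\epsilon-\bar f_\epsilon$. This is a conditional density for small $\epsilon$. Its average over $p_\epsilon P_Z^o$ is the Markov density $\mathsf K\bar f_\epsilon$. ∎

Call the functions $s$ of Lemma S1 *Markov scores*. A *hidden score* is a function

$$\xi(Z,A,C)\,\frac{d(Y)}{f_A^o(Y|Z)},$$

where $d$ is a swap, $\xi$ is bounded and $E(\xi|A,Z)=0$. Let $\mathcal S$ be the linear space of sums of a Markov score and finitely many hidden scores. Write $s_O=E(s|O)$.

**Lemma S2.** *Fix $s\in\mathcal S$ and $x\in\mathbb R$, and put $\epsilon=x/\sqrt n$. Let $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. For large $n$ there is a finite family of laws $P^\omega\in\mathcal M$, all with the propensity score of $P^o$, such that the following hold uniformly in $\omega$.*

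*(i) $\alpha(P^\omega)=O(n^{-1/2})$, $\beta(P^\omega)=O(n^{-1/2}/\delta_n)$ and $\gamma(P^\omega)\le K\delta_n$, where $K$ depends only on $s$.*

*(ii) The average over $\omega$ of the laws of $(O_1,\dots,O_n)$ is within $o(1)$ in total variation of $\{(1+\epsilon s_O)P^o\}^{\otimes n}$.*

*(iii) $\theta(P^\omega)=\theta^o+\epsilon E(\varphi^{\rm st}s_O)+o(n^{-1/2})$.*

*If $s$ is a Markov score, we may take $g=g^o$. If $s$ is a sum of hidden scores, we may take $\eta=\eta^o$.*

*Proof.* Let $P_\epsilon$ be the law given by Lemma S1 for the Markov part of $s$. Let $(\xi_l,d_l)$, $l=1,\dots,m$, define the hidden parts.

By Assumption B1, split the covariate space into $n^3$ blocks of equal $P_Z^o$-probability, and split each block into two equal halves. For every $l$ and every block, draw an independent uniform sign. Let $\omega_l(z)$ equal that sign on the first half of the block and its negative on the second. Then $\int\omega_l\,dP_Z^o=0$.

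Define $P^\omega$ by the covariate law $p_\epsilon P_Z^o$ and

$$f_a^\omega=f_{a,\epsilon}+\frac{\delta_n}{p_\epsilon}\sum_l\omega_ld_l,\qquad g^\omega=g^o\Big(1+\frac{\epsilon}{\delta_n}\sum_l\omega_l\xi_l\Big).$$

These are densities for large $n$, and the propensity score is unchanged. The term added to $f_{a,\epsilon}$ is a swap for each $z$, and it averages to zero over $p_\epsilon P_Z^o$. So $P^\omega$ has the same conditional curves and the same marginal path laws as $P_\epsilon$. This shows that $P^\omega\in\mathcal M$, and it proves (i) and the last two assertions.

Averaging the likelihood ratio of one copy of $W$ over the signs gives

$$\operatorname{ave}_\omega\frac{dP^\omega}{dP^o}=\frac{dP_\epsilon}{dP^o}+\epsilon\sum_l\frac{\xi_ld_l}{f_A^o}=1+\epsilon s+O(\epsilon^2).\tag{S3}$$

Each block has probability at most $2n^{-3}$. Hence $Z_1,\dots,Z_n$ fall in distinct blocks with probability at least $1-1/n$, under every $P^\omega$ and under the law (S3). On that event their signs are independent, so the averaged likelihood ratio of the sample is the product of the factors (S3).

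Dropping the $O(\epsilon^2)$ term changes the law of one observation by $O(\epsilon^4)$ in squared Hellinger distance. It therefore changes the product law by $O(\sqrt n\,\epsilon^2)=o(1)$ in total variation. Passing from $W$ to $O$ proves (ii).

By Lemma 1 and (i), $E_{P^\omega}\varphi^{\rm st}=\theta(P^\omega)-\theta^o+o(n^{-1/2})$. The value $\theta(P^\omega)$ does not depend on $\omega$, so averaging and using (S3) proves (iii). ∎

The next lemma identifies the constant.

**Lemma S3.** *The function $\varphi^{\rm st}$ lies in the $L^2(P^o)$-closure of $\{s_O:s\in\mathcal S\}$.*

*Proof.* Let $\psi$ be a square integrable function of $O$ with $E(\psi s)=0$ for all $s\in\mathcal S$. It suffices to show that $E(\psi\varphi^{\rm st})=0$.

Regard $\psi$ as a function of $W$ and write it as $\psi(c,u,v)$, suppressing $(z,a)$. Identities below hold almost everywhere. By Assumption B2, the null sets in each arm are those of $P_Z^o\otimes\nu\otimes\mu$. In particular, the values $c=\infty$ and $v=\infty$ are not exceptional.

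*Step 1: the paths enter additively.* Orthogonality to the hidden scores says that $\int\psi(c,y)d(y)\,\mu(dy)$ does not depend on $c$, for each swap $d$. Take

$$d(u,v)=\Big\{\frac{1_U(u)}{|U|}-\frac{1_{U'}(u)}{|U'|}\Big\}\Big\{\frac{1_J(v)}{|J|}-1(v=\infty)\Big\},$$

where $U$, $U'$ and $J$ are intervals with rational endpoints in $(0,\tau)$, and $U$ and $U'$ lie to the left of $J$.

If $c$ lies to the left of $U\cup U'$, every path in the support of $d$ is censored while healthy. Then $\psi(c,\cdot)$ is constant on that support, and the integral is zero. Such $c$ have positive measure, so the integral is zero for almost every $c$. There are countably many choices of $(U,U',J)$, and it follows that

$$\psi(c,u,v)-\psi(c,u,\infty)=\psi(c,u',v)-\psi(c,u',\infty)\qquad(u,u'<v).\tag{S4}$$

So on $\{u<\infty\}$, the function $\psi(c,u,v)$ is the sum of $\psi(c,u,\infty)$ and a function of $v$ that vanishes at $\infty$. Both summands are $\mu$-integrable, and every swap integrates both to zero. Hence $\psi$ is orthogonal to the term $d_A^*/f_A^o$ in each Markov score. It is therefore orthogonal to every $s_0+s_1$, which means that

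$$E(\psi|Z)=E\psi,\qquad E(\psi|Z,A,Y)=E(\psi|Z,A).\tag{S5}$$

*Step 2: the dependence on an observed onset does not involve $c$.* Since $\psi$ is a function of $O$,

$$\psi(c,u,v)=\psi(\infty,u,v)\ \ (v<c),\qquad\psi(c,u,v)=\psi(c,u,\infty)\ \ (u<c<v).\tag{S6}$$

Put $e(u)=\psi(\infty,u,\infty)$. By (S4) at $c=\infty$, the difference $\psi(\infty,u,v)-e(u)$ does not depend on $u<v$.

Now let $u,u'<c<\tau$. Choose $v$ in the interval $(u\vee u',c)$, which has positive measure. Subtract (S4) at $\infty$ from (S4) at $c$, and use (S6). This gives

$$\psi(c,u,\infty)-e(u)=\psi(c,u',\infty)-e(u').$$

Together with (S6), these two facts show that there is a function $\tilde e$ with

$$\psi(c,u,v)=e(u)+\tilde e(c,v)\qquad(u<c\wedge v).\tag{S7}$$

*Step 3: $H_r(\psi)$ depends on the path only through $X_r$.* Let $P_C$ be the law of $C$ given $(A,Z)$. By definition, and then by (S5),

$$\begin{aligned}
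H_r(\psi)&=\psi(r,Y)-\frac1{S_c(r)}\int_{c>r}\psi(c,Y)\,dP_C(c)\\
&=\psi(r,Y)-\frac1{S_c(r)}\Big\{E(\psi|Z,A)-\int_{c\le r}\psi(c,Y)\,dP_C(c)\Big\}.
\end{aligned}$$

On $\{X_r=2\}$, the first expression is zero by (S6). The second expression involves only the path up to $r$. It is therefore constant on $\{X_r=0\}$ and free of $v$ on $\{X_r=1\}$. On $\{X_r=1\}$, the term $e(u)$ of (S7) cancels from the first expression, which is therefore free of $u$. The set $\{X_r=1\}=\{u\le r<v\}$ is a product set, so $H_r(\psi)$ is constant on it.

*Step 4: conclusion.* By (S5), $\psi$ is orthogonal to $\sum_a(m_a-Em_a)$ and to $(D-m_A)/\pi_A$. By (S1),

$$E(\psi\varphi^{\rm st})=\int_0^\tau E\Big\{\frac{\lambda_c(r)}{\pi_A}H_r(\psi)\,(h_r^{\rm st}-D)\Big\}\,dr.$$

This is zero by Step 3, because $E(h_r^{\rm st}-D\mid A,Z,X_r)=0$. ∎

### S3 Proofs of the variance bounds

**Proof of Theorem 1.** Consider the estimator $\theta^o+n^{-1}\sum_i\varphi[h](O_i)$. The function $\varphi[h]$ is bounded and the three radii tend to zero, so $\operatorname{var}_P\varphi[h]\to V[h]$ uniformly on $\mathcal P_n$. By Lemma 1, the bias is uniformly $o(n^{-1/2})$ for $h^{\rm st}$ under (b), and for $h^{\rm hist}$ under (c). This proves both upper bounds.

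For (a), fix $s\in\mathcal S$ with $s_O\ne0$. The parametric model $Q_\epsilon=(1+\epsilon s_O)P^o$ is differentiable in quadratic mean at zero, with information $Es_O^2$. Put $\vartheta(\epsilon)=\theta^o+\epsilon E(\varphi^{\rm st}s_O)$ and $\ell(x)=x^2\wedge k$ for $k>0$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that every estimator sequence satisfies

$$\sup_{F}\liminf_n\max_{x\in F}E_{Q_{x/\sqrt n}}\,\ell\big[\sqrt n\{\hat\theta_n-\vartheta(x/\sqrt n)\}\big]\ \ge\ \int\ell\;dN\Big(0,\frac{\{E(\varphi^{\rm st}s_O)\}^2}{Es_O^2}\Big),$$

where $F$ ranges over finite subsets of $\mathbb R$.

Apply Lemma S2 with $\delta_n=\gamma_n/K$. The hypotheses give $\sqrt n\,\delta_n\to\infty$, $n^{-1/2}=o(\alpha_n)$ and $n^{-1/2}/\delta_n=o(\beta_n)$. So for each $x$, all the laws $P^\omega$ eventually lie in $\mathcal P_n$.

The loss $\ell$ is bounded and Lipschitz. By (ii) and (iii), each expectation on the left is within $o(1)$ of

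$$\operatorname{ave}_\omega E_{P^\omega}\,\ell\big[\sqrt n\{\hat\theta_n-\theta(P^\omega)\}\big]\ \le\ \sup_{P\in\mathcal P_n}nE_P\{\hat\theta_n-\theta(P)\}^2.$$

Letting $k\to\infty$ gives $\liminf\mathcal R_n\ge\{E(\varphi^{\rm st}s_O)\}^2/Es_O^2$. By Lemma S3 we may let $s_O\to\varphi^{\rm st}$, and the right side then tends to $V^{\rm st}$. All the laws used have the same propensity score. ∎

**Proof of Theorem 2.** We may assume that $L$ has a finite second moment. Write $s\in\mathcal S$ as $s^1+s^2$, where $s^1$ is a Markov score and $s^2$ is a sum of hidden scores. Apply Lemma S2 to each $s^k$ separately, with $\delta_n=n^{-1/4}$.

Every sequence of choices of $\omega$ gives an admissible sequence of laws. The convergence to $L$ is therefore uniform in $\omega$, and it passes to the average. By (ii) and (iii), under $(1+xs_O^k/\sqrt n)P^o$,

$$\sqrt n(\hat\theta_n-\theta^o)-xE(\varphi^{\rm st}s_O^k)\rightsquigarrow L.$$

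Under $P^o$, take a subsequence along which $\sqrt n(\hat\theta_n-\theta^o)$ and $n^{-1/2}\sum_is_O^k(O_i)$, $k=1,2$, converge jointly to $(\zeta,\zeta_1,\zeta_2)$. Le Cam's third lemma gives

$$E\big[\zeta\exp\{x\zeta_k-\tfrac12x^2E(s_O^k)^2\}\big]=E\zeta+xE(\varphi^{\rm st}s_O^k).$$

Differentiating at $x=0$ gives $\operatorname{cov}(\zeta,\zeta_k)=E(\varphi^{\rm st}s_O^k)$. Adding over $k$ and applying the Cauchy–Schwarz inequality,

$$\operatorname{var}(\zeta)\,Es_O^2\ge\{E(\varphi^{\rm st}s_O)\}^2.$$

Lemma S3 now gives $\operatorname{var}(\zeta)\ge V^{\rm st}$. The estimator $\theta^o+n^{-1}\sum_i\varphi^{\rm st}(O_i)$ attains equality, by Lemma 1 and the Lindeberg central limit theorem. ∎

### S4 Proofs for the risk of death after illness

**Proof of Proposition 1.** Mark working versions by a star. Since $C$ and $Y$ are independent given $(A,Z)$,

$$ER^*=E\Big\{\frac1{\pi_A^*}\int_0^\tau b^*S_2\,(\rho-\rho^*)\frac{S_c}{S_c^*}(\lambda_c-\lambda_c^*)\,dr\Big\}.$$

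This proves (a). It also shows that, given the training folds, $\hat R$ has mean $o_p(n^{-1/2})$. Boundedness and consistency give $\|\hat R-R\|_2=o_p(1)$. By Chebyshev's inequality within each fold, $n^{-1}\sum_i(\hat R_i-R_i)=o_p(n^{-1/2})$.

The influence function is thus $\varphi^Q+R$. From the definitions,

$$h_r^{\rm st}-h_r^Q=1(T_2>r)\,b^o(r)\{1(X_r=1)-\rho(r)\}.$$

So $\varphi^Q+R=\varphi[h]$, where $h_r-h_r^{\rm st}$ is the same expression with $b-b^o$ in place of $b^o$. This difference is a function of $(A,Z,X_r)$, so it is conditionally orthogonal to $D-h_r^{\rm st}$. Its second moment given $(A,Z)$ is $(b-b^o)^2S_2\rho(1-\rho)$. Formula (2) gives (4). ∎

**Proof of Proposition 2.** All quantities refer to $P^o$ and arm $a$.

(a) If $V^{\rm st}=V^Q$, then (4) with $b=0$ forces $b^o=0$ almost everywhere. For almost every $z$ and $r\in(t_1,t)$, we then have

$$E\{D-D(r)\mid a,z\}=S_2(r)\,E\{D-D(r)\mid X_r=0,a,z\}=O\{(t-r)^2\}.$$

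The last bound holds because $P^o(r<T_1\le t\mid a,z)=O(t-r)$ and $P^o(r<T_1<T_2\le t\mid a,z)=O\{(t-r)^2\}$. The left side is a fixed nonzero multiple of

$$\int_r^t\frac{\eta_3(v|z)-\bar\lambda(v)I(v|z)}{\bar I(v)}\,dv.$$

The integrand is continuous at $t$. Dividing by $t-r$ and letting $r\uparrow t$ gives $\eta_3(t|z)/I(t|z)=\bar\lambda(t)$ for almost every $z$, a contradiction.

(b) For $v>t_1$, put $\Gamma(v)=\int_{t_1}^{v\wedge t}\bar\lambda/\bar I$ and $\phi(v)=1(v\le t)/\bar I(v)-\Gamma(v)$. For $t_1<r<t$, on $\{X_r=1\}$, the increment $D-D(r)$ is a fixed nonzero multiple of $\phi(T_2)+\Gamma(r)$.

On $(t_1,t)$ we have $\phi'=-\bar\eta_1/\bar I^2<0$. The function $\phi$ then jumps down and stays constant. Therefore

$$\Phi(r,u):=E\{\phi(T_2)\mid T_1=u,T_2>r,a,z\}<\phi(r).$$

Also, $\Phi$ is absolutely continuous in $r$, with

$$\partial_r\Phi(r,u)=\lambda_3(r|u,a,z)\{\Phi(r,u)-\phi(r)\}.$$

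If $V^{\rm hist}=V^{\rm st}$, then $h^{\rm hist}=h^{\rm st}$ almost everywhere by (2). For almost every $(z,u,u')$, the functions $\Phi(\cdot,u)$ and $\Phi(\cdot,u')$ then agree on $(t_1\vee u\vee u',t)$. Differentiating and dividing by $\Phi-\phi\ne0$ shows that the two hazards agree almost everywhere on that interval. ∎

**Proof of Corollary 2.** Put

$$k_r=1(T_1\le r)\,E(D-h_r^{\rm st}\mid A,Z,T_1).$$

This function is additive. The residual $D-h_r^{\rm st}$ vanishes on $\{X_r=2\}$ and has mean zero given $(A,Z,X_r)$. It follows that $E(k_r|A,Z)=0$, so $h=h^{\rm st}+k$ is an additive predictor.

On $\{X_r=1\}$ we have $k_r=P^o(T_2>r|A,Z,T_1)(h_r^{\rm hist}-h_r^{\rm st})$. Elsewhere $h_r^{\rm hist}=h_r^{\rm st}$. Since $V^{\rm hist}<V^{\rm st}$, the function $k$ is nonzero on a set of positive measure. Moreover,

$$E\{(D-h_r)^2|A,Z\}=E\{(D-h_r^{\rm st})^2|A,Z\}-E(k_r^2|A,Z).$$

Hence $V[h]<V^{\rm st}$. Since $h_r$ depends only on $(A,Z)$ and the path up to $r$, the function $\varphi[h]$ can be computed from $(O,C)$. The proof of Theorem 1(b) now applies with $h$ in place of $h^{\rm st}$. ∎

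### S5 Construction of the examples

Take $\sigma_1=-\sigma_0=1$ and $\pi_a=1/2$, and give both arms the same joint law of covariates and path. Then $m_0+m_1=0$. For independent censoring, (2) becomes

$$V[h]=4E(D-m_A)^2+4\int_0^\tau E(D-h_r)^2\,d\{1/S_c(r)\}.\tag{S8}$$

In each example we specify a limiting law, with a finitely valued covariate $Z_1$ and a Markov path with bounded transition rates. We then modify it as follows to meet Assumption B.

- Add $\varepsilon$ to the three marginal transition rates and to the censoring hazard.
- Draw $Z_1$ given $Y$ from its original conditional law with probability $1-\varepsilon$, and uniformly otherwise. Off the original support, draw it uniformly.
- Append an independent continuous coordinate to $Z_1$.

The resulting laws are marginally Markov and satisfy Assumption B. As $\varepsilon\to0$, they converge in total variation, and $D(r)$ converges uniformly. Each expectation in (S8) is the minimum mean squared error of predicting a bounded variable by a bounded function of specified variables. These minima converge, so it suffices to compute under the limiting law.

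**Proof of Proposition 3.** Half of the subjects stay healthy throughout. The others fall ill at a time uniform on $(0,t_1/2)$. Among the ill, put $B=1$ if $T_1<t_1/4$, and $B=-1$ otherwise.

Independently of $T_1$, let $Z_1$ take the values $1,2,3,4$ with probabilities $(1-w)/2$, $(1-w)/2$, $w/2$ and $w/2$. For an ill subject put $\Delta=1,-1,B,-B$ in these four cases. Put $\Delta=0$ for the healthy. Subjects with $\Delta=1$ die at an independent time uniform on $(t_1,t)$, and all others survive. Censoring is uniform on $(t_1/2,t_1)$ with probability $1-q$, and otherwise $C=\infty$.

Among the ill, $T_2$ is marginally independent of $T_1$, so the path is Markov. We have $\mathrm{CIF}_3^a=1/2$, $\bar I(t_1)=1/2$ and $\bar I(t)=1/4$. On $(t_1,t)$, $\bar\lambda/\bar I=(1/\bar I)'$. These give $D=\sigma_A\Delta$.

The conditional variance of $\Delta$ is $1/4$ when $Z_1\in\{1,2\}$ and $1/2$ otherwise. Hence $E(D-m_A)^2=(1+w)/4$.

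During the censoring window, everyone is alive and all illnesses have occurred. The state and $Z_1$ determine $\Delta$, except for ill subjects with $Z_1\in\{3,4\}$. The history and $Z_1$ always determine it. Thus $E(D-h_r)^2$ equals $(1+w)/4$, $w/2$ and $0$ for $h^Q$, $h^{\rm st}$ and $h^{\rm hist}$ respectively. Since $\int_0^\tau d(1/S_c)=1/q-1$, formula (S8) gives the stated limits. ∎

**Proof of Proposition 4.** Fix $t<r_0<\tau$. There is no censoring, and subjects are of four equally likely types:

- they stay healthy;
- they die without illness at a time uniform on $(0,t)$;
- they fall ill at a time uniform on $(0,t)$;
- they fall ill at a time uniform on $(t,r_0)$.

Independently of onset, half of the ill die at a time uniform on $(r_0,\tau)$, and the rest survive. This path is Markov.

Put $B=2\cdot1(T_1\le t)-1$ and $\Delta=2\cdot1(T_2<\infty)-1$. Let $B^o$ and $\Delta^o$ be their means given $X_{r_0}=1$ under the reference law, and define

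$$G=1(X_{r_0}=1)(B-B^o)(\Delta-\Delta^o).$$

Under the limiting law $B^o=\Delta^o=0$, and we take $Z_1=N_j(t)+G$.

Both values of $N_j(t)$ occur with positive probability on $\{Z_1=0\}$ when $j=1$, and on $\{Z_1=1\}$ when $j=2$. By (S8), $V^Q$ has a positive limit.

Now replace $D^a$ by $D^a+\sigma_aG$ in (1), use the history predictor, and call the result $\varphi'$. Under the limiting law $D^a+\sigma_aG=\sigma_aZ_1$. The function $G$ converges uniformly as $\varepsilon\to0$, so (S8) gives $\operatorname{var}\varphi'\to0$.

It remains to show that $\varphi'$ is an influence function of $\theta$ in $\mathcal M$, for each fixed $\varepsilon$. Under any $P\in\mathcal M$, in each arm, $B$ and $\Delta$ are independent given $X_{r_0}=1$ under the marginal path law. Writing $B^P$ and $\Delta^P$ for their conditional means,

$$\int G\bar f\,d\mu=\bar I(r_0)(B^P-B^o)(\Delta^P-\Delta^o),$$

where

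$$B^P=\frac{2\bar I(t)}{\bar I(r_0)}\exp\Big(-\int_t^{r_0}\bar\lambda\Big)-1,\qquad\Delta^P=1-2\exp\Big(-\int_{r_0}^\tau\bar\lambda\Big).$$

Both differences are $O\{\alpha(P)\}$, so the integral is $O(\alpha^2)$. Identity (S2) holds for any bounded $D^a$, and it gives

$$E_P\varphi'=\theta(P)-\theta^o+O(\alpha^2+\beta\gamma)\qquad(P\in\mathcal M).$$

Thus $\varphi'$ is an influence function of $\theta$ in $\mathcal M$, and $V^{\rm eff}\le\operatorname{var}\varphi'\to0$. ∎
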